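# Networks with one hidden layer attain the nonlinear width for functionals on convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K$ be any compact convex subset of $L^2([-1,1]^s)$, and let $r_N(K)$ be the least radius for which $N$ balls cover $K$. We construct networks with one hidden layer of $N$ cosine neurons that approximate every functional with modulus of continuity $\Omega$, uniformly on $K$, within $c\,\Omega(r_N(K))$. The constant is absolute, and no process depending continuously on $N$ parameters has a smaller order of error. An analogous theorem holds in every $L^p$, $1\le p\le\infty$, for sets defined by prescribed degrees of polynomial approximation. Any activation function admitted by Mhaskar and Hahm may replace the cosine, at the price of a factor $\log^2N$ in the number of neurons. We remove this factor except for extremely thin sets. The hidden layer is independent of the functional, and the coefficients depend linearly on its values.

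## 1 Introduction

The output of a nonlinear system at a fixed time is a functional of its input. Sandberg [21] and Chen and Chen [6] showed that continuous functionals on compact sets of inputs can be approximated by neural networks. Mhaskar and Hahm [19] estimated the size of the networks required. Suppose that polynomials of coordinatewise degree $m$ approximate the members of $K\subset L^p([-1,1]^s)$ within $\epsilon_{m,K}$. Their networks with $N$ neurons approximate a functional having modulus of continuity $\Omega$ within a constant multiple of

$$\Omega(\epsilon_{m,K})+\Omega\big(m^{\beta}N^{-1/(2m+1)^s}\big),\qquad \beta=2s\max(1/p,1-1/p). \tag{1.1}$$

For inputs of smoothness $\alpha$, this gives $\Omega((\log\log N/\log N)^{\alpha/s})$. Their lower bound, for a Sobolev class in $L^2$, is $\Omega((\log N)^{-\alpha/s})$.

Song, Fan, Chen, and Zhou [24] obtained the same upper rate for Hölder functionals with deep ReLU networks. Li, Huang, Feng, Zhou, and Kutyniok [15] use deep nonlinear encoders to exploit sparsity of the inputs. For general compact sets, Lanthaler [14] proved lower bounds in terms of metric entropy, and Krylov and Penkin [13] observed that in Hilbert space the number of linear measurements needed is at most a covering number. Karnik, Wang, and Iwen [12] reduce the size of a network by a linear bi-Lipschitz embedding of its domain, but such an embedding cannot lower the dimension of a convex set. Schwab, Stein, and Zech [22] obtain much smaller networks from superexpressive activations or nonstandard architectures. Those results lie outside the setting of continuous parameter selection considered here.

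In this paper, we ask for the exact order of approximation for each individual set $K$. A partition of unity with $N$ members gives the error $c\,\Omega(r_N(K))$, and this order is optimal. The members of a partition of unity are localized, whereas a neuron is constant along a subspace of finite codimension. We show that $N$ neurons in a single layer nevertheless achieve the same order for every compact convex set in $L^2$. No assumption is made on the smoothness of the inputs or on the behavior of their entropy. We also obtain the exact order in every $L^p$ for the sets underlying (1.1), and for most convex sets of interest when $p<2$. Closing the gap in [19] is a special case. For other sets, the improvement over (1.1) is by a power of the error.

Section 2 contains the statements and some examples, and Section 3 contains the proofs.

## 2 Main Results

Fix an integer $s\ge1$. We write $L^p=L^p([-1,1]^s)$, where $L^\infty$ means the space of continuous functions. Let $\Pi_m$ be the space of polynomials of coordinatewise degree at most $m$, and put

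$$E_m(f):=\inf_{P\in\Pi_m}\|f-P\|_p,\qquad \epsilon_{m,K}:=\sup_{f\in K}E_m(f).$$

Every compact subset of $L^p$ lies in a compact convex set of the form

$$\{f\in L^p:\ \|f\|_p\le M_0,\ E_m(f)\le\epsilon_m,\ m=0,1,\dots\}, \tag{2.1}$$

where $M_0\ge\epsilon_0\ge\epsilon_1\ge\cdots\to0$. The estimate (1.1) uses only this information about $K$. We shall use instead the covering radius

$$r_N(K):=\min_{f_1,\dots,f_N\in K}\ \max_{f\in K}\ \min_j\|f-f_j\|_p .$$

We always assume that $K$ has more than one point.

Let $\Omega$ be a modulus of continuity: positive, nondecreasing and subadditive on $(0,\infty)$, with $\Omega(0+)=\Omega(0)=0$. Then $\Omega(at)\le(1+a)\Omega(t)$ for $a>0$. The target class is

$$\mathcal F:=\{F:L^p\to\mathbb R:\ |F(f)-F(g)|\le\Omega(\|f-g\|_p)\ \text{for all } f,g\}.$$

We call $\phi:\mathbb R^d\to\mathbb R$ *admissible* if it is infinitely differentiable near some point $\mathbf b$, and $D^{\mathbf k}\phi(\mathbf b)\ne0$ for all $\mathbf k\in\mathbb Z_+^d$. This is the hypothesis of [19]. It is satisfied by the logistic function, the Gaussian, and the cosine, for which we take $\mathbf b=\pi/4$. Define

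$$\mathcal E_N(\phi,K):=\inf\ \sup_{F\in\mathcal F,\ f\in K}\Big|F(f)-\sum_{j=1}^N\gamma_j(F)\,\phi(A_jf+\mathbf b)\Big|. \tag{2.2}$$

The infimum is over continuous linear maps $A_j:L^p\to\mathbb R^d$ and finite linear combinations $\gamma_j$ of evaluations at points of $K$. All of these are chosen independently of $F$.

**Theorem 2.1** *Suppose that either*

(a) *$p=2$ and $K$ is any compact convex subset of $L^2$, or*

(b) *$1\le p\le\infty$ and $K$ is any set of the form (2.1).*

*Then, for every modulus of continuity $\Omega$ and every integer $N\ge1$,*

$$\mathcal E_N(\cos,K)\le c\,\Omega(r_N(K)). \tag{2.3}$$

*Moreover, with $N^*:=\lceil N\log^2(eN)\rceil$, every admissible $\phi$ satisfies*

$$\mathcal E_{N^*}(\phi,K)\le c\,\Omega(r_N(K)). \tag{2.4}$$

*The constant $c$ is absolute in case (a), and depends only on $p$ and $s$ in case (b).*

For $p<2$, we can treat every convex set if the number of neurons is allowed a polynomial dependence on $m$. The dependence in (1.1) is exponential.

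**Theorem 2.2** *Let $1\le p<2$, and let $K\subset L^p$ be compact and convex, with diameter $R$. Suppose that $\max(r_N(K),\epsilon_{m,K})\le r\le R$. Then every admissible $\phi$ satisfies*

$$\mathcal E_{N'}(\phi,K)\le c\,\Omega(r)\qquad\text{whenever}\quad N'\ge N\,\big(2(m+1)R/r\big)^{c},$$

*where $c$ depends only on $p$ and $s$.*

Convexity usually absorbs the extra factors in these theorems.

**Corollary 2.3** *In each of the following cases, $\mathcal E_N(\phi,K)\le c_K\,\Omega(r_N(K))$ for all $N$, all $\Omega$, and all admissible $\phi$.*

(i) *$K$ is as in Theorem 2.1, and $\log(1/r_N(K))=O(\log N/\log\log N)$.*

(ii) *$K$ is as in Theorem 2.2, $\epsilon_{m,K}=O(m^{-\alpha})$ for some $\alpha>0$, and $\log(1/r_N(K))=O(\sqrt{\log N})$.*

To compare these results with [19], note that a volume estimate in $\Pi_m$ gives

$$r_N(K)\le c\big(\epsilon_m+M_0N^{-1/(m+1)^s}\big)$$

for the set (2.1). Thus (2.4), applied to a set (2.1) containing a given compact set, implies (1.1) for $m\ge1$ with the factor $m^\beta$ deleted. The following three examples are covered by Corollary 2.3, so their rates hold for every admissible $\phi$.

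1. If $\epsilon_m=(m+1)^{-\alpha}$ in (2.1), then $r_N(K)\asymp(\log N)^{-\alpha/s}$ for every $p$ [17]. The factor $\log\log N$ disappears.

2. Let $s=1$, $p=2$, and let $P_j$ be the orthonormal Legendre polynomials. For the closed convex hull of the functions $\pm(j+1)^{-\alpha}P_j$, one has $r_N(K)\asymp(\log N)^{-\alpha-1/2}$ [4]. The estimate (1.1) gives only $\Omega((\log\log N/\log N)^\alpha)$.

3. For the ellipsoid of analytic functions with semiaxes $\rho^{-j}P_j$, $\rho>1$, the entropy formula for diagonal operators [5, §1.3] gives
$$r_N(K)\asymp\sup_n\rho^{-(n-1)/2}N^{-1/n}\asymp\exp\big(-\sqrt{2\log\rho\,\log N}\big).$$
For $\Omega(t)=t$, the best consequence of (1.1) is no better than the square root of this quantity.

Our maps $A_j$ have rank at most one. If rank $d$ is wanted, as in [19], it can be obtained by a small perturbation depending on $\max_K|F|$. Since the method is linear in the values of $F$, the Hahn–Banach theorem gives the same estimates for systems with values in any Banach space.

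We turn to the lower bound. As in [8, 19], the nonlinear width is

$$\Delta_N(K):=\inf_{\pi,\mathcal M}\ \sup_{F\in\mathcal F}\|F-\mathcal M(\pi(F))\|_{C(K)}.$$

Here $\pi:\mathcal F\to\mathbb R^N$ is continuous for uniform convergence on $K$, and $\mathcal M:\mathbb R^N\to C(K)$ is arbitrary. Clearly $\Delta_N(K)\le\mathcal E_N(\phi,K)$. The following estimate is a form of the classical argument of Lorentz [16], also used in [19], and is included for completeness.

**Proposition 2.4** *For every compact $K\subset L^p$, we have $\Delta_N(K)\ge\frac12\Omega(r_N(K))$.*

Consequently, (2.3) and Corollary 2.3 give exact orders. In particular, for every compact convex $K\subset L^2$ and every $N$,

$$\mathcal E_N(\cos,K)\asymp\Delta_N(K)\asymp\Omega(r_N(K))$$

with absolute constants.

## 3 Proofs

The proofs are organized around a local packing number $\lambda$ of the input set. Convexity allows us to absorb any fixed power of $\lambda$ in the number of neurons by changing the accuracy by a constant factor. In Hilbert space, the set has only $O(\log\lambda)$ very long directions. We treat these by lattice periodization, and treat the remaining directions by random linear maps into a torus.

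The letter $c$ denotes positive constants whose values may change. They are absolute until the end of Lemma 3.5 and in the proof of Theorem 2.1(a). Elsewhere they may depend on $p$ and $s$. On $\mathbb R^k$, the symbols $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ denote the Euclidean, $\ell_1$ and maximum norms. The orthogonal projection onto a subspace $E$ is $\pi_E$.

We first introduce a way to count neurons. A *block* is the complex linear space of functions

$$e^{i\eta(x)}P(\ell_1(x),\dots,\ell_t(x)),$$

where $\eta,\ell_1,\dots,\ell_t$ are fixed real continuous linear functionals, and $P$ ranges over polynomials of degree at most $n_j$ in the $j$-th variable. Its *size* is $\prod(n_j+1)$. It is *algebraic* if $\eta=0$.

A family of functions has *cost* at most $B$ if it lies in a sum of blocks of total size at most $B$. Its *algebraic cost* is defined using algebraic blocks only. Neither cost increases under linear combinations or composition with a continuous affine map. Both are subadditive under unions and submultiplicative under products, and taking real parts at most doubles them. Blocks are translation invariant, so adding all translates to a family does not increase its cost.

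A *rule* is a finite sum $UF=\sum_lF(f_l)g_l$, with $f_l\in K$ and real functions $g_l$. Its costs are those of $\{g_l\}$, and its *error* is $\sup_{F\in\mathcal F}\|F-UF\|_{C(K)}$. The next lemma uses the divided difference device of [18].

**Lemma 3.1** *Suppose that a rule has error $\delta$, and let $B$ be an integer. If the algebraic cost is at most $B$, then $\mathcal E_{B+1}(\phi,K)\le\delta$ for every admissible $\phi$. If the cost is at most $B$, then $\mathcal E_{2B+1}(\cos,K)\le\delta$.*

PROOF. Put $\varphi(t)=\phi(\mathbf b+t\mathbf e_1)$. For a block with functionals $\ell=(\ell_j)$ and degrees $\mathbf n=(n_j)$, and for $0\le\mu\le\mathbf n$,

$$h^{-|\mu|_1}\sum_{0\le\nu\le\mu}(-1)^{|\mu-\nu|_1}\binom\mu\nu\varphi(h\,\nu\cdot\ell(f))\longrightarrow\varphi^{(|\mu|_1)}(0)\,\ell(f)^\mu$$

uniformly on $K$ as $h\to0$. Thus the $\prod(n_j+1)$ neurons indexed by $0\le\nu\le\mathbf n$ approximate any finite subset of the algebraic block arbitrarily well. Taking $\varphi(t)=e^{it}$ and multiplying by $e^{i\eta}$ gives the same statement for a general block, with exponentials $e^{iw(f)}$ in place of neurons. The real and imaginary parts of such an exponential lie in the span of the two neurons $\cos(\pi/4\pm w(f))$.

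Let $\tilde g_l$ be the resulting real approximations to $g_l$, and fix $f_0\in K$. Since $F-F(f_0)\in\mathcal F$, the expression

$$F(f_0)+\sum_l(F(f_l)-F(f_0))\tilde g_l$$

has error at most $\delta+\Omega(\operatorname{diam}K)\sum_l\|g_l-\tilde g_l\|_{C(K)}$. The constant term requires one neuron with zero weight. $\square$

A set is *$r$-separated* if its mutual distances exceed $r$. Let $\mathcal P(K,r)$ be the largest cardinality of an $r$-separated subset of $K$. Let $\lambda(K,r)$ be the largest cardinality of such a subset having diameter at most $32r$. A maximal $r$-separated subset is an $r$-net, and therefore

$$\mathcal P(K,r)>N\ \text{ if }r<r_N(K),\qquad \mathcal P(K,r)\le N\ \text{ if }r\ge2r_N(K). \tag{3.1}$$

Covering $K$ by balls of radius $16r$ also gives

$$\mathcal P(K,r)\le\lambda(K,r)\,\mathcal P(K,16r). \tag{3.2}$$

If $K$ is convex, contraction towards a point of $K$ shows that $\lambda(K,r)$ is nonincreasing in $r$, a fact familiar in statistics [23]. Part (iii) below and the first half of Lemma 3.3 adapt Ruzsa's triangle inequality and covering lemma [25, Chapter 2].

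**Lemma 3.2** *Let $K$ be a compact convex set in a normed space, and let $\lambda=\lambda(K,r)$.*

(i) *$\lambda^t\,\mathcal P(K,r)\le\mathcal P(K,64^{-t}r)$ for $t=0,1,\dots$.*

(ii) *For $u\ge2$, an $r$-separated subset of $K$ has at most $u^{\log_2\lambda}$ points in any ball of radius $ur$.*

(iii) *$\mathcal P(K-K,512r)\le\mathcal P(K,r)$.*

PROOF. Let $\{x_i\}$ and $\{y_l\}$ be $r$-separated subsets of $K$, the second of diameter at most $32r$. The points $(63x_i+y_l)/64$ belong to $K$ and are $r/64$-separated. This proves (i) for $t=1$. Iteration and monotonicity give the general case.

A ball of radius $16r$ contains at most $\lambda$ points of an $r$-separated subset of $K$. The part of $K$ in a ball of radius $16^{l+1}r$ is covered by at most $\lambda(K,16^lr)\le\lambda$ balls of radius $16^lr$. Hence a ball of radius $16^lr$, $l\ge1$, contains at most $\lambda^l$ of the points. Since $\lceil\log_{16}u\rceil\le\log_2u$ for $u\ge2$, this proves (ii).

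For (iii), let $\{x_i-y_i\}$ be $8r$-separated, with $x_i,y_i\in K$, and let $\{w_l\}\subset K$ be $16r$-separated. Fix a maximal $r$-separated subset of $K$. Assign to $(i,l)$ a pair of its points, within $r$ of $(x_i+w_l)/2$ and $(y_i+w_l)/2$ respectively. If $(i,l)$ and $(i',l')$ receive the same pair, then

$$\|x_i+w_l-x_{i'}-w_{l'}\|\le4r,\qquad \|y_i+w_l-y_{i'}-w_{l'}\|\le4r.$$

Subtraction gives $i=i'$, and then $l=l'$. Thus $\mathcal P(K-K,8r)\,\mathcal P(K,16r)\le\mathcal P(K,r)^2$. By (3.2) and (i),

$$\mathcal P(K-K,8r)\le\lambda\,\mathcal P(K,r)\le\mathcal P(K,r/64).$$

Replacing $r$ by $64r$ gives (iii). $\square$

**Lemma 3.3** *Let $Z=-Z\subset L^2$ be compact and convex, $\lambda=\lambda(Z,1)$, and $2^k>\lambda$. There are subspaces $Y,V$ with $\dim Y\le\lambda$ and $\dim V=k$ such that*

$$\operatorname{dist}(x,Y)\le4,\qquad\operatorname{dist}(x,V)\le2^{k+1},\qquad x\in Z.$$

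PROOF. Let $\mathbb B$ be the closed unit ball. Choose a maximal family $\{x_i\}\subset Z$ with $x_i-x_j\notin\frac12Z+2\mathbb B$ for $i\ne j$. If $\{w_l\}\subset Z$ is $16$-separated, then the points $(4x_i+w_l)/5\in Z$ are $1$-separated. Indeed, this is clear for equal values of $i$, and otherwise a distance at most $1$ would give $x_i-x_j\in\frac12Z+\frac54\mathbb B$. By (3.2), there are at most $\lambda$ points $x_i$. Let $Y$ be their span. Maximality gives $Z\subset Y+\frac12Z+2\mathbb B$. Hence $\delta=\max_{x\in Z}\operatorname{dist}(x,Y)$ satisfies $\delta\le\delta/2+2$, so $\delta\le4$.

For $V$ we use greedy selection, as in [2]. We may assume that $Z$ lies in no subspace of dimension $k$. Choose $v_i\in Z$ at maximal distance $\delta_i$ from the span of $v_1,\dots,v_{i-1}$, and let $e_i$ be the Gram–Schmidt vectors. The numbers $\delta_i$ are nonincreasing, and $|\langle v_i,e_l\rangle|\le\delta_l$. The identity

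$$\delta_ie_i=v_i-\sum_{l<i}\langle v_i,e_l\rangle e_l$$

gives $\delta_ie_i\in2^{i-1}Z$ by induction. Thus $Z$ contains the ball of radius $2^{-k}\delta_k$ in $V=\operatorname{span}(e_1,\dots,e_k)$. By comparison of volumes, a $k$-dimensional ball of radius $2$ contains a $1$-separated set of at least $2^k>\lambda$ points. Therefore $\delta_{k+1}\le\delta_k<2^{k+1}$. $\square$

The next lemma constructs an approximate partition of unity whose cost is linear in the number of its members, up to a power of $\Lambda$. The use of stable random projections comes from similarity search [7], and the summation over scales is as in Indyk and Naor [11]. Periodic reduction of random measurements occurs in Boufounos [3].

**Lemma 3.4** *Let $1\le p\le2$, $k\ge1$, $\Lambda=2^k$, and $1\le n\le\Lambda$. Suppose that $y_1,\dots,y_M\in\ell_p^n$, not necessarily distinct, have norms at most $\Lambda$ and satisfy*

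$$\#\{j:\|y_j-y_i\|\le u\}\le u^k,\qquad u\ge2,\quad 1\le i\le M. \tag{3.3}$$

*There are real functions $\psi_1,\dots,\psi_M$, together of algebraic cost at most $\Lambda^cM$, such that $\sum_j\psi_j=1$ and*

$$\sum_j|\psi_j(y)|\le2\quad\text{if }\|y\|\le2\Lambda,$$

$$\sum_j|\psi_j(y)|\,\|y-y_j\|\le c\quad\text{if }\min_j\|y-y_j\|\le1.$$

PROOF. For an integer $q\ge2$ and $u\in\mathbb R^{2k}$, put

$$W(u)=\prod_{l=1}^{2k}\big(1+\operatorname{dist}(u_l,q\mathbb Z)\big),\qquad \Phi(u)=\prod_{l=1}^{2k}\Big|\frac1q\sum_{a=0}^{q-1}e^{2\pi iau_l/q}\Big|^2.$$

The function $W$ is even, and $W(u+v)\le W(u)W(v)$. With $\nu$ ranging over $\{0,\dots,q-1\}^{2k}$, we have $\sum_\nu\Phi(u-\nu)=1$. Each factor of $\Phi$ is at most $\min(1,(2\operatorname{dist}(u_l,q\mathbb Z))^{-2})$, so

$$\sum_\nu\Phi(u-\nu)W(u-\nu)^{1/2}\le c^k.$$

Let $\theta$ be a $2k\times n$ matrix of independent copies of a random variable $g$ with characteristic function $e^{-|t|^p}$. The coordinates of $\theta z$ are independent copies of $\|z\|g$. For $0<v\le1$,

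$$\Pr(|g|>2/v)\le\frac1v\int_{-v}^v(1-e^{-|t|^p})\,dt\le v.$$

Hence $\mathbb E\,W(\theta z)^{1/2}\le c^k$ when $\|z\|\le1$. Markov's inequality gives an absolute integer $b\geq1$ such that, for all $q$, all $u$, and all $\|z\|\le1$,

$$\sum_{\nu:\,W(u-\nu)>\Lambda^b}\Phi(u-\nu)\le\frac1\Lambda,\qquad \Pr\big(W(\theta z)>\Lambda^b\big)\le\frac1\Lambda. \tag{3.4}$$

Now let $q$ be the least integer with $q^{2k}\ge\Lambda^{8b+14}M$, and put $D=2^{8b+16}$. Say that $\theta$ *confuses* $i$ if there is a $j$ with

$$\|y_i-y_j\|>D,\qquad W(\theta(y_i-y_j))\le\Lambda^{4b+4}.$$

By its Fourier series, the density of $\|z\|g$ modulo $q$ is at most

$$\frac1q\sum_{l\in\mathbb Z}e^{-(2\pi|l|\,\|z\|/q)^p}\le\frac1q+\frac1{\|z\|}.$$

The density of $\theta z$ modulo $q$ is therefore at most $\Lambda^2(q^{-2k}+\|z\|^{-2k})$. The integral of $W^{-2}$ over the torus is at most $2^{2k}$, so the set $\{W\le\Lambda^{4b+4}\}$ has volume at most $\Lambda^{8b+10}$. Also, (3.3) gives

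$$\sum_{j:\,\|y_i-y_j\|>D}\|y_i-y_j\|^{-2k}\le\sum_{l\ge0}(2^{l+1}D)^k(2^lD)^{-2k}\le2\Lambda D^{-k}.$$

Consequently,

$$\Pr(\theta\text{ confuses }i)\le\Lambda^{8b+12}\big(Mq^{-2k}+2\Lambda D^{-k}\big)\le1/\Lambda. \tag{3.5}$$

Condition $\theta$ on the event that all its entries have modulus at most $8kn$. This event has probability at least $1/2$, and on it $|\theta z|_\infty\le8kn^2\|z\|$. Let $\mathcal Z$ be a $(8kn^2)^{-1}$-net of the unit ball, with at most $(24kn^2)^n$ points.

Consider the events "$\theta$ confuses $i$", $1\le i\le M$, and "$W(\theta z')>\Lambda^b$", $z'\in\mathcal Z$. Each has conditional probability at most $2/\Lambda$. Since $M\le(2\Lambda)^k$, there are at most $\exp(\Lambda^c)$ of them. In $T$ independent trials, Hoeffding's inequality bounds by $e^{-2T/\Lambda^2}$ the probability that a given event occurs more than $3T/\Lambda$ times. We can thus fix matrices $\theta_1,\dots,\theta_T$, with $T\le\Lambda^c$, for which every event occurs at most $3T/\Lambda$ times.

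Let $j_t(\nu)$ be an index $j$ minimizing $W(\nu-\theta_ty_j)$, and define

$$\Psi_j(y)=\frac1T\sum_{t=1}^T\ \sum_{\nu:\,j_t(\nu)=j}\Phi(\theta_ty-\nu).$$

These functions are nonnegative and have sum $1$. Suppose that $y=y_i+z$ with $\|z\|\le1$, and let $z'\in\mathcal Z$ be nearest to $z$. For all but $6T/\Lambda$ indices $t$, the matrix $\theta_t$ does not confuse $i$, and

$$W(\theta_tz)\le2^{2k}W(\theta_tz')\le\Lambda^{b+2}.$$

For such $t$, the inequality $W(\theta_ty-\nu)\le\Lambda^b$ implies $W(\nu-\theta_ty_i)\le\Lambda^{2b+2}$. By minimality, $W(\theta_t(y_i-y_{j_t(\nu)}))\le\Lambda^{4b+4}$, so $\|y_i-y_{j_t(\nu)}\|\le D$. Together with (3.4), this shows that the indices $j$ with $\|y_i-y_j\|>D$ carry total weight at most $7/\Lambda$. Since $\|y-y_j\|\le3\Lambda$ for all $j$,

$$\sum_j\Psi_j(y)\|y-y_j\|\le D+22.$$

All the $\Psi_j$ are combinations of a common set of at most $T(2q)^{2k}\le\Lambda^cM$ exponentials $e^{i\eta(y)}$, with $\|\eta\|\le\Lambda^c$. The moduli of their coefficients, summed over all $j$, total at most $q^{2k}$. Let $\psi_j$ be the Taylor polynomial of $\Psi_j$ at $0$ of total degree $n_0$. Then $\sum\psi_j=1$, and each exponential is replaced by a member of an algebraic block of size $n_0+1$. Finally,

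$$\Big|e^{ix}-\sum_{l\le n_0}\frac{(ix)^l}{l!}\Big|\le2^{-n_0}\qquad\text{if }n_0\ge2e|x|. \tag{3.6}$$

Some $n_0\le\Lambda^c$ therefore gives $\sum_j|\psi_j(y)-\Psi_j(y)|\le1/\Lambda$ for $\|y\|\le2\Lambda$. The assertions follow. $\square$

For the long directions, we recall three classical theorems. Here $C,Q\subset\mathbb R^k$ are convex bodies, and $Q=-Q$. In dimension zero, volumes and determinants equal $1$.

* By John's theorem [10], there are orthonormal coordinates and a box $\mathcal R=\prod[-R_i,R_i]$ with $\mathcal R/k\subset Q\subset\mathcal R$.
* By the Minkowski–Hlawka theorem [10], there is a lattice $\Gamma$ which *packs* $Q$, meaning that the translates $\gamma+Q$ are disjoint, with $\det\Gamma\le4^k\operatorname{vol}Q$.
* The Rogers–Shephard inequalities [20] state that $\operatorname{vol}(C-C)\le4^k\operatorname{vol}C$, and that for every subspace $E$ of dimension $j$,
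$$\operatorname{vol}(\pi_EQ)\operatorname{vol}(Q\cap E^\perp)\le\binom kj\operatorname{vol}Q. \tag{3.7}$$

We also need two counting facts. Write $I=[-1,1]^k$, and call its translates *cubes*. Since $\sum_{\nu\in\mathbb Z^k}e^{-|\nu-u|_1}\le3^k$,

$$\#\{\nu\in\mathbb Z^k:|\nu-u|_1\le ak\}\le(3e^a)^k. \tag{3.8}$$

In particular, a Euclidean ball of radius $\sqrt k$ is covered by $c^k$ cubes, in any orthonormal coordinates.

Next, let $\Gamma^*=\{\xi:\xi\cdot\Gamma\subset2\pi\mathbb Z\}$. If $\Gamma$ packs $I$, then

$$\#(\Gamma^*\cap(\xi_0+I))\le\det\Gamma\qquad\text{for every }\xi_0. \tag{3.9}$$

Indeed, Parseval's identity gives $\sum_{\xi\in\Gamma^*}|\widehat{1_I}(\xi-\xi_0)|^2=2^k\det\Gamma$, and each term with $\xi-\xi_0\in I$ is at least $(2\sin1)^{2k}\ge2^k$.

**Lemma 3.5** *Let $k\geq 1$, let $C\subset\mathbb R^k$ be nonempty, compact and convex, and let $\Lambda\ge2^k$. Put $G=\mathbb Z^k\cap(C+2I)$. There are real functions $\chi_\nu$, $\nu\in G$, with the following property. If $h:G\to\mathbb R$ satisfies $|h(\nu)-h(\mu)|\le\Lambda|\nu-\mu|_\infty$, then, for all $v\in C$ and $a\in\mathbb R$,*

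$$\Big|\sum_{\nu\in G}h(\nu)\chi_\nu(v)-a\Big|\le1+\max_{|\nu-v|_\infty\le2}|h(\nu)-a|. \tag{3.10}$$

*The family $\{\chi_\nu\}$ can be chosen with cost at most $\Lambda^c\,\#G$. It can also be chosen with algebraic cost at most $\Lambda^c\,\#G\,\log^2\#G$.*

PROOF. *Step 1: reduction to a bounded function.* Define $h$ on $\mathbb R^k$ by first taking the Euclidean nearest point in $C+I$, and then rounding to a nearest integer point by a fixed convention. The new function depends linearly on the old one, and

$$|h(u)-h(u')|\le\Lambda(1+|u-u'|).$$

Fix a smooth probability density $w$ supported in $[-1,1]$, and put $J(u)=\prod w(u_i)$. For $v\in C$, the value $(h*J)(v)$ is an average of the original values $h(\nu)$ with $|\nu-v|_\infty\le2$. It therefore suffices to approximate $h*J$ within $1$ on $C$ by a linear operator whose range has the stated cost, and then to take real parts.

After a translation, assume that $0\in C$. Put $Q=C-C+\{u:|u|\le\sqrt k\}$. Then $C+I\subset Q$, and

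$$\operatorname{vol}Q\le c^k\operatorname{vol}(C-C+2I)\le c^k\operatorname{vol}(C+I)\le c^k\,\#G. \tag{3.11}$$

Choose John's box $\mathcal R$ for $Q$, with $R_1\ge\dots\ge R_k$, and call its coordinates *principal*. The cube $I'$ centered at $0$ in these coordinates also lies in $Q$.

The Jackson operator of degree $n\geq0$ on $[-R,R]$ is positive, preserves constants, and has first absolute moment at most $cR/(n+1)$ about each point [9, Chapter 7]. Let $\mathcal Jh$ be the result of applying these operators in the principal coordinates, with degrees $\lfloor R_i/k\rfloor$. Then $|h-\mathcal Jh|\le ck^2\Lambda$ on $\mathcal R$. Both $\mathcal Jh$ and $(\mathcal Jh)*J$ lie in a fixed algebraic block of size at most

$$\prod_i(1+R_i/k)=2^{-k}\operatorname{vol}(\mathcal R/k+I')\le\operatorname{vol}Q.$$

It remains to approximate $h_1*J$ on $C$, where $h_1=(h-\mathcal Jh)1_Q$ is bounded by $\Lambda^c$.

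*Step 2: periodization.* A smooth partition of unity on the Fourier side gives $w=\sum_{l\in\mathbb Z}w_l$, where $\widehat w_l$ is supported in $[l-1,l+1]$ and $\|w_l\|_1\le c(1+|l|)^{-3}$. Let $J'$ be the sum of the products $\prod_iw_{l_i}(u_i)$ over the indices with $\prod_i(1+|l_i|)\le H$. Since

$$\sum_{\mathbf l\in\mathbb Z^k}\prod_i(1+|l_i|)^{-2}\le c^k,$$

there are at most $c^kH^2$ such indices, and $\|J-J'\|_1\le c^k/H$. Choose $H\le\Lambda^c$ so that $\|h_1\|_\infty\|J-J'\|_1\le1/2$ for all the functions $h$ under consideration.

From now on we use principal coordinates. The support $\Xi$ of $\widehat{J'}$ lies in a ball of radius $\Lambda^c$ about $0$, and is covered by $\Lambda^c$ cubes.

Let $n\ge1$ be an integer, to be chosen in Step 3. No constant will depend on it. Let $E$ be the span of the axes with $R_i\ge4nk$, and put $Q_1=\pi_EQ$ and $Q_2=Q\cap E^\perp$. Choose Minkowski–Hlawka lattices $\Gamma_1,\Gamma_2$ for these bodies. Their product $\Gamma$ packs $Q$: a point of $\Gamma\cap2Q$ has first component zero, and hence also second component zero. By (3.7) and (3.11),

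$$\det\Gamma\le4^k\operatorname{vol}Q_1\operatorname{vol}Q_2\le c^k\,\#G. \tag{3.12}$$

Let $\tilde h$ be the $\Gamma$-periodization of $h_1$, and put $g=\tilde h*J'$. Since $\tilde h=h_1$ on $Q$ and $\|\tilde h\|_\infty=\|h_1\|_\infty$, we have $|g-h_1*J|\le1/2$ on $C$. The function $g$ is an exponential sum with frequencies in $\Gamma^*\cap\Xi$ and coefficients bounded by $\Lambda^c$. By (3.9), there are at most $\Lambda^c\,\#G$ frequencies. This proves the first cost estimate.

*Step 3: algebraic blocks.* Expanding each exponential separately would multiply the cost by about $R_1$. To avoid this, we first move the frequencies onto a small number of lines through the origin. The arrangement resembles the pseudopolar grid [1].

Suppose first that $E\ne\{0\}$. Write $u=(t,y,z)$, where $t$ is the first coordinate, $y$ consists of the other coordinates in $E$, and $z\in E^\perp$. Write the frequencies of $g$ correspondingly as $(\tau,\zeta,\omega)$. By (3.9), $\omega$ takes at most $\Lambda^c\operatorname{vol}Q_2$ values.

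The projection $Q'$ of $Q_1$ onto the $y$ coordinates contains $\{|y|_\infty\le4n\}$. Also, $Q_1$ contains a segment of length $2R_1/k$ on the first axis. Thus (3.7) gives

$$R_1\operatorname{vol}Q'\le k^2\operatorname{vol}Q_1. \tag{3.13}$$

Choose a lattice $\Gamma'$ packing $2Q'$, with $\det\Gamma'\le8^k\operatorname{vol}Q'$.

Fix a frequency. If $|\tau|<4^{-n}/R_1$, replace $\tau$ by $4^{-n}/R_1$. This changes the exponential by at most $2\cdot4^{-n}$ on $Q$. Now write $\tau=2^j\sigma$, where $j\in\mathbb Z$ and $1/2<|\sigma|\le1$. The lattice $\Gamma'/\sigma$ also packs $2Q'$.

Let $\kappa(y)$ be the probability density proportional to

$$\prod_i\Big(\frac{\sin(y_i/(2n))}{y_i/(2n)}\Big)^{2n}.$$

Its Fourier transform is supported in the cube centered at $0$. Each factor has integral at least $1$, and has integral at most $8\cdot4^{-n}$ outside $[-4n,4n]$. Hence $\kappa$ has mass at most $8k4^{-n}$ outside $Q'$.

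Periodize $e^{i\zeta\cdot y}1_{2Q'}(y)$ by $\Gamma'/\sigma$, and convolve with $e^{i\zeta\cdot y}\kappa(y)$. The result differs from $e^{i\zeta\cdot y}$ by at most $16k4^{-n}$ on $Q'$. It is a combination, with coefficients of modulus at most $1$, of exponentials $e^{i\sigma\gamma\cdot y}$ with $\gamma\in(\Gamma')^*$ and $|\sigma\gamma-\zeta|_\infty\le1$. Thus each exponential of $g$ is replaced by a combination of the functions

$$\exp\big(i\tau(t+2^{-j}\gamma\cdot y)\big)\,e^{i\omega\cdot z}. \tag{3.14}$$

All the vectors $\zeta$ lie in $\Lambda^c$ cubes with centers $\zeta_0$ of norm at most $\Lambda^c$. Every $\gamma$ that occurs is within maximum-norm distance $4$ of one of the segments $[-2,2]\zeta_0$. These neighborhoods are covered by $\Lambda^c$ cubes. By (3.9), at most $\Lambda^c\operatorname{vol}Q'$ vectors $\gamma$ occur altogether. Since $\operatorname{vol}Q',\operatorname{vol}Q_2\ge1$, the estimates (3.12) and (3.13) bound both $R_1$ and $\operatorname{vol}Q'$ by $\Lambda^c\,\#G$. In particular, at most $c(n+\log(\Lambda\,\#G))$ integers $j$ occur.

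On $Q$, the two phases in (3.14) are bounded by $\Lambda^cR_1$ and $\Lambda^cn$. Since $R_1\ge4n$, (3.6) lets us replace the two factors, each within $4^{-n}$, by Taylor polynomials of degrees at most $\Lambda^cR_1$ and $\Lambda^cn$. For fixed $(j,\gamma,\omega)$, the products belong to one algebraic block, whatever the value of $\tau$.

All these replacements are independent of $h$, and together they change $g$ on $Q$ by at most $(\Lambda\,\#G)^c4^{-n}$. Choose $n=\lceil c\log(\Lambda\,\#G)\rceil$ so that this is at most $1/2$. By (3.12) and (3.13), the total size of the blocks is at most

$$\Lambda^c\cdot n\operatorname{vol}Q'\operatorname{vol}Q_2\cdot R_1n\le\Lambda^cn^2\,\#G\le\Lambda^c\,\#G\,\log^2\#G.$$

If $E=\{0\}$, only the Taylor expansion of $e^{i\omega\cdot z}$ is needed, and the same bound holds. $\square$

The last lemma is a standard discretization of Marcinkiewicz–Zygmund type.

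**Lemma 3.6** *For $1\le p\le\infty$ and $m\ge0$, there are $k\le c(m+1)^s$ and a linear map $S_m:L^p\to\ell_p^k$ such that*

$$\|S_mf\|\le\|f\|_p\le c\big(\|S_mf\|+E_m(f)\big).$$

PROOF. For univariate polynomials of degree at most $m$, the Bernstein and Markov inequalities in $L^p$ [9, Chapters 4 and 8] give

$$\big\|\big(\sqrt{1-x^2}+(m+1)^{-1}\big)P'\big\|_p\le c(m+1)\|P\|_p.$$

Partition $[-1,1]$ at the points $\cos(\pi l/n)$, where $n\ge m+1$, and let $S$ average over the intervals. The interval containing $x$ has length at most $(\pi/n)(\sqrt{1-x^2}+\pi/n)$. On each interval, the $L^p$ norm of $P-SP$ is at most its length times the $L^p$ norm of $P'$. Hence $\|P-SP\|_p\le\frac12\|P\|_p$ for a suitable $n\le c(m+1)$.

Let $S_m$ apply $S$ in every variable. It is a contraction, with range isometric to $\ell_p^{k}$, $k=n^s$. Treating the variables successively gives $\|P\|_p\le2^s\|S_mP\|$ on $\Pi_m$. Therefore $\|f\|_p\le2^s\|S_mf\|+(1+2^s)E_m(f)$. $\square$

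PROOF OF THEOREM 2.1. Fix $r>0$. By rescaling the inputs and outputs, we may assume that $r=1$ and $\Omega(1)=1$. Then

$$|F(f)-F(g)|\le1+\|f-g\|_p.$$

If $\operatorname{diam}K\le4$, one constant neuron has error at most $5$. We therefore assume that $\operatorname{diam}K>4$. Put $Z=K-K$ in case (a) and $Z=K$ in case (b), so that $\lambda:=\lambda(Z,1)\ge2$. We shall construct two rules with errors at most $c$, one of cost at most $B$ and one of algebraic cost at most $B\log^2B$, where

$$B=\lambda^c\,\mathcal P(Z,1/2). \tag{3.15}$$

This will suffice. Lemma 3.2(i) and (iii) give $3B\le\mathcal P(K,c_0)$ for a constant $0<c_0\le1$. In the original scale, $3B\le\mathcal P(K,c_0r)$ and the error is at most $c\,\Omega(r)$. Taking $r=2r_N(K)/c_0$ gives $3B\le N$ by (3.1). Lemma 3.1 then gives (2.3) and (2.4).

*Case (a).* Translate $K$ so that $0\in K$, and hence $K\subset Z$. We may compose $F$ with the metric projection onto $K$, which is nonexpansive. All values of $F$ used below are then values at points of $K$.

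Let $k$ be the least integer with $2^k>\lambda$, so that $2^k\le\lambda^2$. Take $V,Y$ from Lemma 3.3, and replace $Y$ by the orthogonal complement of $V$ in $V+Y$. If this is zero, use any line orthogonal to $V$. For $x\in Z$,

$$\|\pi_Yx\|\le\|x-\pi_Vx\|\le2^{k+1},\qquad\|x-\pi_Vx-\pi_Yx\|\le4.$$

Let $a_1,\dots,a_M$ be a maximal $1$-separated subset of $A=\{x\in Z:\|\pi_Vx\|\le1\}$. We have

$$\|a-a'\|\le\|\pi_Y(a-a')\|+10,\qquad a,a'\in A. \tag{3.16}$$

Since $u+10\le u^4$ for $u\ge2$, Lemma 3.2(ii) shows that the points $y_j=\pi_Ya_j$ satisfy the hypotheses of Lemma 3.4, with $p=2$ and with $4k$ in place of $k$. Let $\psi_j$ be the resulting functions. Their algebraic cost is at most $\lambda^cM$.

Identify $V$ isometrically with $\mathbb R^k$, and put $L=2\sqrt k\,\pi_V$. Thus $\|\pi_Vx\|\le|Lx|_\infty/2$. Let $C=LZ$, and let $G$ be as in Lemma 3.5. For each $\nu\in G$, choose $z_\nu\in Z$ with $|Lz_\nu-\nu|_\infty\le2$. For $x\in Z$, define

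$$h_x(\nu)=\sum_{j=1}^M\psi_j\big(\pi_Y(x-z_\nu)/2\big)\,F(z_\nu+2a_j).$$

Since $(x-z_\nu)/2\in Z$ and $\|a_j\|\le1+2^{k+1}$, Lemma 3.4 gives $|h_x(\nu)-F(z_\nu)|\le\lambda^c$. Also,

$$\|z_\nu-z_\mu\|\le2^{k+2}+2+\tfrac12|\nu-\mu|_\infty.$$

Hence all the functions $h_x$ satisfy the hypothesis of Lemma 3.5 with one number $\Lambda\le\lambda^c$. Our rule is

$$UF(x)=\sum_{\nu\in G}\chi_\nu(Lx)\,h_x(\nu).$$

If $|\nu-Lx|_\infty\le2$, then $a=(x-z_\nu)/2$ belongs to $A$, so $\pi_Ya$ is within $1$ of some $y_j$. By (3.16) and Lemma 3.4,

$$|h_x(\nu)-F(x)|\le\sum_j|\psi_j(\pi_Ya)|\,\big(21+2\|\pi_Ya-y_j\|\big)\le c.$$

Now (3.10) gives $|UF(x)-F(x)|\le c$.

The two choices in Lemma 3.5 give a rule of cost at most $\lambda^cM\,\#G$, or of algebraic cost at most $\lambda^cM\,\#G\log^2\#G$. To estimate $M\,\#G$, choose $w_1,\dots,w_{M'}\in Z$ whose projections form a maximal $4$-separated subset of $\pi_VZ$. Every $\nu\in G$ is within Euclidean distance $10\sqrt k$ of some $Lw_l$, so $\#G\le c^kM'$ by (3.8).

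The points $(w_l+a_j)/2\in Z$ are $1/2$-separated. For different $l$, this follows by projecting onto $V$. For equal $l$, it follows from the choice of the $a_j$. Therefore $MM'\le\mathcal P(Z,1/2)$, which gives (3.15).

*Case (b).* Here $M_0>2$. Let $m$ be the least integer with $\epsilon_m\le2$. Then $K$ contains the ball of radius $2$ in $\Pi_m$, and comparison of volumes gives $\lambda\ge2^{(m+1)^s}$. Take $S_m$ and $k$ from Lemma 3.6, so that $2^k\le\lambda^c$. With $L=k^{1/p}S_m$, we have, for $f,g\in K$,

$$k^{-1}|Lf-Lg|_1\le\|f-g\|_p\le c\,(1+|Lf-Lg|_\infty). \tag{3.17}$$

Let $C=LK$, and choose $z_\nu\in K$ with $|Lz_\nu-\nu|_\infty\le2$ for $\nu\in G$. By (3.17), the function $h(\nu)=F(z_\nu)$ satisfies the hypothesis of Lemma 3.5 with $\Lambda=c2^k$. By (3.10) and (3.17), the rule

$$UF(f)=\sum_{\nu\in G}F(z_\nu)\chi_\nu(Lf)$$

has error at most $c$. Every $\nu\in G$ is within $\ell_1$ distance $3k$ of the image of a maximal $1$-separated subset of $K$. Thus $\#G\le c^k\mathcal P(K,1)$ by (3.8), and (3.15) follows. $\square$

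PROOF OF THEOREM 2.2. Normalize as above at a scale $r'\ge r$. We may again assume that $\lambda=\lambda(K,1)\ge2$. Let $a_1,\dots,a_M$ be a maximal $1$-separated subset of $K$. Take $S_m:L^p\to\ell_p^n$ from Lemma 3.6, where $n\le c(m+1)^s$, and put $y_j=S_m(a_j-a_1)$. Then $\|y_j\|\le R/r$, and

$$\|f-g\|_p\le c\,(1+\|S_m(f-g)\|),\qquad f,g\in K.$$

By Lemma 3.2(ii), Lemma 3.4 applies with some $\Lambda\le\lambda^cnR/r$. The rule

$$UF(f)=\sum_jF(a_j)\,\psi_j(S_m(f-a_1))$$

has error at most $c$. By Lemma 3.2(i), its algebraic cost is at most

$$(\lambda nR/r)^c\,\mathcal P(K,1)\le(nR/r)^c\,\mathcal P(K,c_0),$$

where $0<c_0\le1$ depends only on $p$ and $s$. Take $r'=2r/c_0$, and apply (3.1) and Lemma 3.1. $\square$

PROOF OF COROLLARY 2.3. Write $r_N=r_N(K)$ and $R=\operatorname{diam}K$. We claim that, for $2\le n\le N$,

$$r_n\le128\,r_N\,(2R/r_N)^{6\vartheta},\qquad\vartheta=\frac{\log(N/n)}{\log n}. \tag{3.18}$$

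Let $r<r_n$, $u=2R/r$, and $\lambda=\lambda(K,r)$. By (3.1) and Lemma 3.2(ii), $n<\mathcal P(K,r)\le\lambda^{\log_2u}$. Thus $t=\lceil\vartheta\log_2u\rceil$ satisfies $\lambda^t\ge N/n$, and Lemma 3.2(i) gives $\mathcal P(K,64^{-t}r)>N$. Hence

$$r_N\ge64^{-t}r/2\ge u^{-6\vartheta}r/128.$$

Letting $r\to r_n$ and using $r_n\ge r_N$ proves (3.18).

It suffices to consider large $N$. In case (i), take $n=\lfloor N/\log^2(eN)\rfloor$. Then $\mathcal E_N(\phi,K)\le c\,\Omega(r_n)$ by (2.4), and $\vartheta=O(\log\log N/\log N)$.

In case (ii), take the least $m$ with $\epsilon_{m,K}\le r_N$, so that $\log(m+1)=O(\sqrt{\log N})$. Put $n=\lfloor N(2(m+1)R/r_N)^{-c}\rfloor$, with $c$ from Theorem 2.2. That theorem gives $\mathcal E_N(\phi,K)\le c\,\Omega(r_n)$, and now $\vartheta=O(1/\sqrt{\log N})$.

In both cases, (3.18) gives $r_n\le c_Kr_N$. $\square$

PROOF OF PROPOSITION 2.4. Let $0<r<r_N(K)$, and choose $r$-separated points $f_0,\dots,f_N\in K$. For $y\in\mathbb R^{N+1}$ with $|y|_\infty=\Omega(r)/2$, put

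$$F_y(f)=\min_i\{y_i+\Omega(\|f-f_i\|_p)\}.$$

Then $F_y\in\mathcal F$, $F_y(f_i)=y_i$, and $F_y$ depends continuously on $y$. By the Borsuk–Ulam theorem, any continuous $\pi:\mathcal F\to\mathbb R^N$ satisfies $\pi(F_y)=\pi(F_{-y})$ for some $y$. Since $\|F_y-F_{-y}\|_{C(K)}\ge\Omega(r)$, one of these two functionals is reconstructed with error at least $\Omega(r)/2$. Now let $r\to r_N(K)$. $\square$

## 4 Conclusions

For every compact convex set of inputs in $L^2$, a fixed hidden layer of $N$ cosine neurons with a linear readout attains the nonlinear $N$-width of the class $\mathcal F$, up to an absolute constant. Under continuous parameter selection, neither more layers nor nonlinear training can improve this order. The same conclusion holds in every $L^p$ for the sets (2.1), with constants depending only on $p$ and $s$. Under the conditions of Corollary 2.3, it holds for every activation function admitted in [19].

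We do not know whether the logarithmic factor in (2.4) can always be removed. For $p>2$, we have not determined the order for general convex sets. Finally, our hidden layers are obtained by existence arguments, and we have estimated only the number of neurons, not the magnitude of the coefficients.

## References

[1] A. Averbuch, R. R. Coifman, D. L. Donoho, M. Israeli, and Y. Shkolnisky, *A framework for discrete integral transformations I: the pseudopolar Fourier transform*, SIAM J. Sci. Comput., **30** (2008), 764–784.

[2] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk, *Convergence rates for greedy algorithms in reduced basis methods*, SIAM J. Math. Anal., **43** (2011), 1457–1472.

[3] P. T. Boufounos, *Universal rate-efficient scalar quantization*, IEEE Trans. Inform. Theory, **58** (2012), 1861–1872.

[4] B. Carl, *Entropy numbers of diagonal operators with an application to eigenvalue problems*, J. Approx. Theory, **32** (1981), 135–150.

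[5] B. Carl and I. Stephani, "Entropy, Compactness and the Approximation of Operators", Cambridge University Press, 1990.

[6] T. Chen and H. Chen, *Approximations of continuous functionals by neural networks with application to dynamic systems*, IEEE Trans. Neural Networks, **4** (1993), 910–918.

[7] M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni, *Locality-sensitive hashing scheme based on p-stable distributions*, Proc. 20th Symposium on Computational Geometry, 2004, 253–262.

[8] R. DeVore, R. Howard, and C. A. Micchelli, *Optimal nonlinear approximation*, Manuscripta Math., **63** (1989), 469–478.

[9] R. A. DeVore and G. G. Lorentz, "Constructive Approximation", Springer, 1993.

[10] P. M. Gruber, "Convex and Discrete Geometry", Springer, 2007.

[11] P. Indyk and A. Naor, *Nearest-neighbor-preserving embeddings*, ACM Trans. Algorithms, **3** (2007), Article 31.

[12] S. Karnik, R. Wang, and M. Iwen, *Neural network approximation of continuous functions in high dimensions with applications to inverse problems*, arXiv:2208.13305.

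[13] A. Krylov and M. Penkin, *Universal approximation of continuous functionals on compact subsets via linear measurements and scalar nonlinearities*, arXiv:2602.03290.

[14] S. Lanthaler, *Operator learning of Lipschitz operators: an information-theoretic perspective*, arXiv:2406.18794.

[15] J. Li, S. Huang, H. Feng, D.-X. Zhou, and G. Kutyniok, *Sparse-aware neural networks for nonlinear functionals: mitigating the exponential dependence on dimension*, arXiv:2604.06774.

[16] G. G. Lorentz, *Lower bounds for the degree of approximation*, Trans. Amer. Math. Soc., **97** (1960), 25–34.

[17] G. G. Lorentz, *Metric entropy and approximation*, Bull. Amer. Math. Soc., **72** (1966), 903–937.

[18] H. N. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Computation, **8** (1996), 164–177.

[19] H. N. Mhaskar and N. Hahm, *Neural networks for functional approximation and system identification*, Neural Computation, **9** (1997), 143–159.

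[20] C. A. Rogers and G. C. Shephard, *The difference body of a convex body*, Arch. Math., **8** (1957), 220–233; *Convex bodies associated with a given convex body*, J. London Math. Soc., **33** (1958), 270–281.

[21] I. W. Sandberg, *Approximation theorems for discrete time systems*, IEEE Trans. Circuits and Systems, **38** (1991), 564–566.

[22] C. Schwab, A. Stein, and J. Zech, *Deep operator network approximation rates for Lipschitz operators*, arXiv:2307.09835.

[23] S. Shrotriya and M. Neykov, *Revisiting Le Cam's equation: exact minimax rates over convex density classes*, arXiv:2210.11436.

[24] L. Song, J. Fan, D.-R. Chen, and D.-X. Zhou, *Approximation of nonlinear functionals using deep ReLU networks*, arXiv:2304.04443.

[25] T. Tao and V. H. Vu, "Additive Combinatorics", Cambridge University Press, 2006.
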